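# STEP SIZES AND THE UNIFORM LIPSCHITZ CONDITION IN THE HYBRID METHOD FOR ASYMPTOTICALLY QUASI-NONEXPANSIVE AND INVERSE-STRONGLY MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid method for finding a fixed point of a semi-compact asymptotically quasi-nonexpansive mapping $S$ that solves the variational inequality of an $\alpha$-inverse-strongly monotone mapping. The domain is a bounded closed convex subset of a Hilbert space, a common solution exists, and the step sizes lie in a compact subinterval of $(0,2\alpha)$. We show that the choice of step sizes decides how far the uniform Lipschitz condition on $S$ can be relaxed. If the asymptotic constants equal 1 and $\operatorname{Lip}(S^n)=O(n^\gamma)$, the worst-case critical value of $\gamma$ is $1/2$ for a constant step size, $1/4$ for two alternating step sizes, and almost surely $5/12$ for independent uniformly distributed ones. Under a mild regularity assumption on the growth bound, we obtain necessary and sufficient conditions for all periodic and all two-valued step-size sequences. If the step sizes and the asymptotic constants are only required to converge, then no unbounded growth bound is sufficient.

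2020 *Mathematics Subject Classification.* 47H05, 47H09, 47J25.

*Key words and phrases.* Hybrid method, step size, inverse-strongly monotone mapping, asymptotically quasi-nonexpansive mapping, Lipschitz constant, strong convergence.

## 1. Introduction and preliminaries

Throughout, $C$ is a nonempty bounded closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection. Numbers $0<a<b<2\alpha$ are fixed.

A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. We write $VI(C,A)$ for the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for every $v\in C$.

A mapping $S:C\to C$ with fixed point set $F(S)\neq\emptyset$ is *asymptotically quasi-nonexpansive with constants* $k_n\ge1$, $k_n\to1$, if
$$\|S^nx-q\|\le k_n\|x-q\|\qquad(x\in C,\ q\in F(S)).$$
As usual, the $k_n$ need not be the least possible constants, and we put $k_0=1$. The mapping is *semi-compact* if every sequence with $\|Su_n-u_n\|\to0$ has a convergent subsequence.

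Put $\Omega=F(S)\cap VI(C,A)$. For $x_0\in C$, $\lambda_n\in[a,b]$ and $\alpha_n\in[0,1)$, He, Xu and He [6] considered the scheme
$$
\begin{cases}
y_n=P_C(x_n-\lambda_nAx_n),\\
z_n=\alpha_nx_n+(1-\alpha_n)S^ny_n,\\
H_n=\{v\in C:\|z_n-v\|^2\le\|x_n-v\|^2+\theta_n\},\\
W_n=\{v\in C:\langle v-x_n,x_0-x_n\rangle\le0\},\\
x_{n+1}=P_{H_n\cap W_n}x_0,
\end{cases}\tag{1.1}
$$
where $\theta_n=(1-\alpha_n)(k_n^2-1)(\operatorname{diam}C)^2$. Their theorem gives $x_n\to P_\Omega x_0$ when $\Omega\ne\emptyset$, $S$ is semi-compact, $\alpha_n\to0$, the sequence $\{\lambda_n\}$ converges, and $\sup_n\operatorname{Lip}(S^n)<\infty$.

The last two hypotheses work together: one makes $y_{n+1}$ close to $y_n$, and the other keeps these points close after $S^n$ is applied. We ask how they can be traded against each other. *Which step sizes allow the Lipschitz constants of the iterates to grow, and how fast?*

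A *growth sequence* is a nondecreasing sequence $\ell_n\ge1$ $(n\ge1)$ such that $\ell_n/n^{\gamma_0}$ is nonincreasing for some $\gamma_0\in(0,1)$. Let $\{\ell_n\}$ be a growth sequence and let $0\le\kappa_n\to0$. The data of (1.1) are *of type* $(\ell,\kappa)$ if:

- $A$ is $\alpha$-inverse-strongly monotone, $\Omega\neq\emptyset$ and $\sup_n\alpha_n<1$;
- $S$ is Lipschitzian, semi-compact and asymptotically quasi-nonexpansive;
- $\operatorname{Lip}(S^n)=O(\ell_n)$ and $k_n-1=O(\kappa_n)$.

We call $\{\lambda_n\}\subset[a,b]$ *admissible* if $x_n\to P_\Omega x_0$ for all data of this type, in every Hilbert space and from every starting point.

In the power scale we take $\ell_n=n^\gamma$ with $0<\gamma<1$ and $\kappa_n=n^{-\tau}$ with $0<\tau\le\infty$, where $\tau=\infty$ means $\kappa_n=0$. We put $\rho=\frac14\min\{\tau,1\}$. A number $\gamma_*$ is the *critical exponent* of $\{\lambda_n\}$ if this sequence is admissible for $\gamma<\gamma_*$ and not for $\gamma>\gamma_*$.

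Let $g$ be the greatest common divisor of the numbers $j-n$ with $n<j$ and $\lambda_n=\lambda_j$. Let $\operatorname{fr}$ denote the fractional part. Our results give the following values.

| Step sizes | $\gamma_*$ |
|---|---|
| periodic with $g=1$, for example constant | $1/2$ |
| independent and uniform on $[a,b]$, almost surely | $(1+\rho)/3$ |
| periodic with $g\ge2$, for example alternating | $\rho$ |
| $a+(b-a)\operatorname{fr}(n\vartheta)$, $\vartheta$ irrational | $\rho$ |
| $\lambda+(-1)^nd\,n^{-\beta}$, with $d,\beta>0$ | $\min\{1/2,\beta+\rho\}$ |

The hybrid method goes back to Haugazeau [5]. Scheme (1.1) combines the versions of Nakajo and Takahashi [9] and Kim and Xu [8] with the projected step used by Iiduka and Takahashi [7]. Shrinking variants dispense with compactness, but still assume a uniform Lipschitz bound, as in [3], or asymptotic regularity of $S$, as in [2, 4]. We know of no published result relating the step sizes to unbounded growth of $\operatorname{Lip}(S^n)$.

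We borrow two ideas. One is the comparison of different powers of $S$, as in Schu [10]. The other is the square summability of the increments of a hybrid sequence, which is central in Bauschke and Combettes [1]. For a constant step size, these two facts already yield the sufficiency of $\gamma\le1/2$. Our subject is what happens when the step size varies.

Put $T_\lambda=P_C(I-\lambda A)$. For $0<\lambda<2\alpha$ this mapping is nonexpansive and $F(T_\lambda)=VI(C,A)$; see [7]. The following estimates are standard.

**Lemma 1.1.** *For $x\in C$, $q\in VI(C,A)$ and $\lambda,\mu\in(0,2\alpha)$,*
$$\|T_\lambda x-q\|^2\le\|x-q\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|x-T_\lambda x\|^2,\tag{1.2}$$
$$\|T_\lambda x-T_\mu x\|\le\frac{|\lambda-\mu|}{\lambda}\|x-T_\lambda x\|.\tag{1.3}$$

*Proof.* Let $y=T_\lambda x$ and $y'=T_\mu x$. The projection inequality and $\langle Aq,y-q\rangle\ge0$ give
$$\langle x-y,y-q\rangle\ge\lambda\langle Ax-Aq,y-q\rangle\ge\lambda\alpha\|Ax-Aq\|^2-\lambda\|Ax-Aq\|\|x-y\|\ge-\frac\lambda{4\alpha}\|x-y\|^2.$$
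Expanding $\|x-q\|^2$ yields (1.2). Next, multiply $\langle x-y-\lambda Ax,y-y'\rangle\ge0$ by $\mu/\lambda$ and add $\langle x-y'-\mu Ax,y'-y\rangle\ge0$. The result is $\|y-y'\|^2\le(\mu/\lambda-1)\langle x-y,y-y'\rangle$, which proves (1.3). □

**Lemma 1.2** (Kirszbraun–Valentine [11]). *A Lipschitzian mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

## 2. The convergence theorem

This section contains a criterion for convergence and a criterion for failure. Both use the same quantity. For nonnegative sequences $\{s_n\}$, $\{h_n\}$ and $1\le n<j$, put
$$\Delta(n,j)=\ell_n\Big(\sum_{l=n}^{j-1}s_l+h_n|\lambda_n-\lambda_j|\Big).$$

**Theorem 2.1.** *For data of type $(\ell,\kappa)$ the scheme (1.1) is well defined. The numbers $s_n=\|x_{n+1}-x_n\|$ and $h_n=\|x_n-T_ax_n\|$ satisfy*
$$\sum s_n^2<\infty,\qquad|h_{n+1}-h_n|\le2s_n,\qquad h_n^2=O(s_n+\sqrt{\kappa_n}).\tag{2.1}$$
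*Suppose that $J$ is a finite set of pairs of integers $0\le i<j$ whose differences $j-i$ have greatest common divisor 1, and that*
$$\liminf_{n\to\infty}\sum_{(i,j)\in J}\Delta(n+i,n+j)=0.\tag{2.2}$$
*Then $\{x_n\}$ converges strongly to $P_\Omega x_0$.*

*Proof.* If $u=tq_1+(1-t)q_2$ with $q_1,q_2\in F(S)$ and $t\in[0,1]$, then
$$\|S^nu-u\|^2\le(k_n^2-1)t(1-t)\|q_1-q_2\|^2\to0,$$
and continuity gives $Su=u$. Hence $\Omega$ is closed and convex. Put $q=P_\Omega x_0$.

The sets $H_n$ and $W_n$ are closed and convex. By (1.2) and the definition of $\theta_n$, we have $\Omega\subset H_n$. Also $W_0=C$, and $\Omega\subset H_n\cap W_n$ implies $\Omega\subset W_{n+1}$ by the projection inequality. So the scheme is well defined. Since $x_{n+1},q\in W_n$,
$$s_n^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2,\qquad\|x_n-q\|^2\le\|q-x_0\|^2-\|x_n-x_0\|^2.\tag{2.3}$$
In particular $\sum s_n^2<\infty$. The second assertion of (2.1) holds because $T_a$ is nonexpansive.

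From $x_{n+1}\in H_n$ we get $\|z_n-x_n\|\le2s_n+\sqrt{\theta_n}$. Therefore
$$r_n:=\|S^ny_n-x_n\|=O(s_n+\sqrt{\kappa_n})\to0.$$
By (1.2) and the boundedness of $C$,
$$\Big(1-\frac b{2\alpha}\Big)\|x_n-y_n\|^2\le\|x_n-q\|^2-\|S^ny_n-q\|^2+O(\kappa_n)=O(r_n+\kappa_n).$$
By (1.3), $h_n/2\le\|x_n-y_n\|\le(b/a)h_n$. This completes the proof of (2.1).

For $n<j$, (1.3) also gives
$$\|y_n-y_j\|\le\|x_n-x_j\|+\frac b{a^2}h_n|\lambda_n-\lambda_j|=O\big(\Delta(n,j)/\ell_n\big).$$
With $t=j-n$, we insert the points $S^jy_n$, $S^jy_j$ and $x_j$ to obtain
$$\|S^tx_n-x_n\|\le\operatorname{Lip}(S^t)\big(r_n+\operatorname{Lip}(S^n)\|y_n-y_j\|\big)+r_j+\|x_j-x_n\|.$$
Choose a subsequence along which the sum in (2.2) tends to zero. Since $s_n\to0$, along this subsequence $\|S^tx_n-x_n\|\to0$ for each $t=j-i$ with $(i,j)\in J$.

If this property holds for $t$ and $t'$ with $t>t'$, then it holds for $t-t'$, because
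$$\|S^{t-t'}x-x\|\le\operatorname{Lip}(S^{t-t'})\|x-S^{t'}x\|+\|S^tx-x\|.$$
By Euclid's algorithm it holds for $t=1$. Semi-compactness now gives a strong cluster point $w\in F(S)$, and $h_n\to0$ gives $w\in VI(C,A)$. The nondecreasing sequence $\|x_n-x_0\|$ thus has limit $\|w-x_0\|\ge\|q-x_0\|$. By (2.3), $x_n\to q$. □

The next theorem shows that the method can fail when the step sizes and the increments together reveal $n\vartheta$ modulo 1.

**Theorem 2.2.** *Let $\{s_n\}$ be nonnegative and $\{h_n\}$ nonincreasing, with*
$$\sum s_n^2<\infty,\qquad h_n\ge1/\ell_n,\qquad h_n^2=O(s_n+\sqrt{\kappa_n}).\tag{2.4}$$
*Suppose that for some $\vartheta\in\mathbb R\setminus\mathbb Z$ and $\delta>0$,*
$$\Delta(n,j)\ge\delta\,|\operatorname{fr}(n\vartheta)-\operatorname{fr}(j\vartheta)|\qquad\text{whenever }n<j\text{ and }\ell_j\le2\ell_n.\tag{2.5}$$
*Then $\{\lambda_n\}$ is not admissible. More precisely, there are data of type $(\ell,\kappa)$ on a ball of a separable Hilbert space such that $A$ is linear of rank one, $\alpha_n\equiv0$, $\Omega=F(S)=\{0\}$ and $\inf_n\|x_n\|>1$.*

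*Proof.* We first prescribe the trajectory and then construct $S$. Constants implied by $\lesssim$ and $\gtrsim$ do not depend on $n$ or $j$.

By (2.4), $h_n\to0$ and $\ell_n\to\infty$. After increasing finitely many $s_n$, we may assume that $h_n^2\lesssim s_n+\sqrt{\kappa_n}$ for all $n\geq1$.

Let $X$ be a complex Hilbert space with orthonormal basis $e,e',e_0,e_1,\dots$, and regard it as a real space. Let $Y$ be a real Hilbert space with orthonormal basis $f_0,f_1,\dots$. Put $H=X\oplus Y\oplus\mathbb Re_*$, where $\|e_*\|=1$. Let $C$ be the closed ball of radius 5 about 0.

*Step 1. The increments.* Put $m(n)=\lfloor\log_2\ell_n\rfloor$. Let $\chi_n=1$ if $m(n+1)\ne m(n)$, and $\chi_n=0$ otherwise. Define
$$\sigma_n=\sup_{j\ge n}2^{n-j}\Big(\min\{s_j,h_j\}+h_j-h_{j+1}+\frac{\chi_j}{\ell_j}\Big).$$
The bracket is square summable and is at most $3h_j$. Bounding the square of the supremum by the sum of the squares, we obtain
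$$\sum\sigma_n^2<\infty,\quad0<\sigma_n\le3h_n,\quad\sigma_{n+1}\le2\sigma_n,\quad h_n^2\lesssim\sigma_n+\sqrt{\kappa_n}.\tag{2.6}$$

For $t\ge0$ let $\Gamma(t)=\sum_{l\ge0}(1-|t-l|)_+e_l$. This is the polygonal line through $e_0,e_1,\dots$, and
$$\tfrac16\min\{1,|t-t'|\}\le\|\Gamma(t)-\Gamma(t')\|\le\sqrt2\,|t-t'|.\tag{2.7}$$
To check the lower bound, note that for $|t-t'|\ge2$ the supports are disjoint. Otherwise apply the Cauchy–Schwarz inequality to $t'-t=\sum_l(l-t)\langle\Gamma(t')-\Gamma(t),e_l\rangle$. This sum has at most four nonzero terms, each with $|l-t|<3$.

For $n\ge2$ put
$$t_n=\sum_{l=2}^{n-1}\sigma_l,\qquad\xi_n=\varepsilon\big(h_ne'+\Gamma(t_n)\big).$$
Since $\|\xi_{n+1}-\xi_n\|\le3\varepsilon\sigma_n$, we can fix $\varepsilon>0$ so that $\|\xi_n\|\le1/10$ and $\sum\|\xi_{n+1}-\xi_n\|^2\le1/100$.

*Step 2. The trajectory.* Define
$$\zeta_2=2,\qquad\zeta_{n+1}=\zeta_n-\frac{\langle\xi_n,\xi_{n+1}-\xi_n\rangle}{\zeta_n},\qquad v_n=\zeta_ne+\xi_n,\qquad p_n=\|v_{n+1}-v_n\|.$$
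Then $v_{n+1}-v_n\perp v_n$. As long as $\zeta_n\ge1.9$,
$$|\zeta_{n+1}-\zeta_n|\le\tfrac1{19}\|\xi_{n+1}-\xi_n\|,\qquad p_n\le2\|\xi_{n+1}-\xi_n\|.$$
Moreover $\|v_{n+1}\|^2=4+\|\xi_2\|^2+\sum_{l=2}^np_l^2$. Induction therefore gives $4\le\|v_n\|^2\le4.05$ and $1.9\le\zeta_n\le2.1$ for all $n\geq2$. By (2.7), $\sigma_n\lesssim p_n\lesssim\sigma_n$.

Put
$$x_0=x_1=-4e,\qquad x_n=x_0+v_n\quad(n\ge2).$$
Thus $1.9\le\|x_n\|\le2.2$ for $n\ge2$. For these $n$ and a small $\varepsilon'>0$, define
$$\nu_n=\frac{v_n}{\|v_n\|},\qquad\mu_n=\max\{p_n,\varepsilon'h_n^2\},\qquad z_n=x_{n+1}+\mu_n\nu_n,\qquad\theta_n=\mu_n^2-p_n^2.$$
By (2.6) there is $K$ with $h_n^2\le K(p_n+\sqrt{\kappa_n})$. Choose $\varepsilon'$ so that $\varepsilon'K\le1/2$ and all $\mu_n\le1/2$. If $\theta_n>0$, then $Kp_n\le h_n^2/2$, so $h_n^2\le2K\sqrt{\kappa_n}$. Hence $\theta_n\lesssim\kappa_n$.

Set $k_0=k_1=1$ and $k_n=(1+\theta_n/100)^{1/2}$ for $n\geq2$. Then $k_n-1\lesssim\kappa_n$, and $\theta_n$ agrees with its definition in (1.1) for $\alpha_n=0$.

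Put $d_n=z_n-x_n$. The sets in (1.1) determined by these points are
$$H_n=\{v\in C:\langle v-x_n,d_n\rangle\ge p_n^2\},\qquad W_n=\{v\in C:\langle v-x_n,v_n\rangle\ge0\}.$$
The point $x_{n+1}$ satisfies both inequalities with equality. Also $x_{n+1}-x_0=d_n+(1-\mu_n/\|v_n\|)v_n$ is a nonnegative combination of the two normals. Consequently
$$x_{n+1}=P_{H_n\cap W_n}x_0\qquad(n\ge2).\tag{2.8}$$

We have $\langle x_n,\nu_n\rangle=(\|v_n\|^2-4\zeta_n)/\|v_n\|\le-3/2$ and $|\langle x_n,x_{n+1}-x_n\rangle|=4|\zeta_{n+1}-\zeta_n|\le\mu_n/4$. It follows that
$$\|z_n\|^2\le\|x_n\|^2-\tfrac52\mu_n+2\mu_n^2\le\|x_n\|^2-\varepsilon'h_n^2.\tag{2.9}$$

*Step 3. The mapping $A$.* Fix $\eta>0$ with $2\alpha\eta\le1$ and $4\alpha\eta\varepsilon^2+9\eta^2\le\varepsilon'$. Put $\bar e=e'+e_*$ and $Ax=\eta\langle x,\bar e\rangle\bar e$. This mapping is $\alpha$-inverse-strongly monotone, $Ax_0=0$, and $\|I-\lambda_nA\|\le1$. For $n\ge2$,
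$$y_n:=T_{\lambda_n}x_n=x_n-\eta\varepsilon\lambda_nh_n\bar e,\qquad\|y_n\|^2\ge\|x_n\|^2-4\alpha\eta\varepsilon^2h_n^2.\tag{2.10}$$

*Step 4. An auxiliary mapping.* Let $N_m$ be the least $n\ge1$ with $\ell_n\ge2^m$. If $2^m>\ell_n$, then $N_m>n$ and $2^m\le\ell_n(N_m/n)^{\gamma_0}$. Hence
$$n/N_m\le(\ell_n2^{-m})^{1/\gamma_0}\qquad(2^m>\ell_n).\tag{2.11}$$

Consider the compact convex set
$$Q=\Big\{w=\eta\sum_{m\ge0}2^{-m}c_mf_m:\ 0\le c_m\le2\Big\}.$$
Let $G:Q\to Q$ replace each $c_m$ by $(c_m-2/N_m)_+$. This mapping is nonexpansive and fixes only 0. Put
$$\Theta_n(w)=\sum_{m\ge0}\big[c_m^2-(c_m-2n/N_m)_+^2\big].$$
The $m$-th term vanishes at $c_m=0$ and is Lipschitzian in $c_m$ with constant $4\min\{1,n/N_m\}$. By (2.11) and $\gamma_0<1$, the series converges and
$$\operatorname{Lip}(\Theta_n)\le\frac4\eta\Big(\sum_m4^m\min\{1,n/N_m\}^2\Big)^{1/2}\lesssim\ell_n.$$

On the closed convex set $D=\{v+w:v\in X,\ \|v\|\le3,\ w\in Q\}$ define the skew product
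$$U(v+w)=\exp\big(2\pi\mathrm i(\vartheta+\Theta_1(w))\big)v+Gw.$$
It maps $D$ into itself and does not increase norms. Telescoping gives
$$U^n(v+w)=\exp\big(2\pi\mathrm i(n\vartheta+\Theta_n(w))\big)v+G^nw,$$
so $\operatorname{Lip}(U^n)\lesssim\ell_n$.

For $n\ge2$ put
$$w_n=\eta\,2^{-m(n)}\sqrt{2-\operatorname{fr}(n\vartheta)}\;f_{m(n)}\in Q.$$
Since $n\ge N_{m(n)}$, we have $G^nw_n=0$ and $\Theta_n(w_n)=2-\operatorname{fr}(n\vartheta)$. Therefore
$$U^n(z_n+w_n)=z_n.\tag{2.12}$$
Also $\|w_n\|\le3\eta/\ell_n\le3\eta h_n$. By (2.9), (2.10) and the choice of $\eta$, this gives $\|z_n+w_n\|\le\|y_n\|$.

*Step 5. A retraction onto $D$.* Define $R$ to be the identity on $D$, and put
$$Rx_0=2\exp(-2\pi\mathrm i\vartheta)\,\xi_2,\qquad Ry_n=z_n+w_n\quad(n\ge2).$$
All values lie in $D$, and $\|Ru\|\le\|u\|$ at every point of definition. We show that $R$ is well defined and Lipschitzian.

The point $x_0$ has distance at least 1 from all the other points. Next, $D\perp e_*$, so (2.10) gives $\operatorname{dist}(y_n,D)\gtrsim h_n$. By (2.6), $\|Ry_n-y_n\|\lesssim h_n$. This settles all pairs except $y_n,y_j$ with $2\le n<j$.

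For such a pair put $E=\|y_n-y_j\|$. The $e_*$-coordinate gives $|\lambda_nh_n-\lambda_jh_j|\lesssim E$, and hence $\|x_n-x_j\|\lesssim E$. The coordinates of $\xi_n-\xi_j$, together with (2.7), then give
$$(h_n-h_j)+\min\{1,t_j-t_n\}+h_n|\lambda_n-\lambda_j|\lesssim E.\tag{2.13}$$
In particular $E>0$. Since $\{\sigma_n\}$ is bounded and $\sigma_n+\sigma_j\le3(t_j-t_n)$, we get $p_n+p_j\lesssim E$. Consequently $|\mu_n-\mu_j|\lesssim E$. As $\|\nu_n-\nu_j\|\lesssim E$ too, it follows that $\|z_n-z_j\|\lesssim E$.

It remains to estimate $w_n-w_j$. Suppose first that $m(j)\neq m(n)$. The first $l\ge n$ with $\chi_l=1$ satisfies $l<j$ and $\ell_l<2\ell_n$. Thus $t_j-t_n\ge1/(2\ell_n)$, and
$$\|w_n-w_j\|\lesssim1/\ell_n\lesssim E.$$
Suppose next that $m(j)=m(n)$. Then $\ell_j<2\ell_n$, and $h_l\ge1/(2\ell_n)$ for $n\le l<j$. So
$$t_j-t_n\ge\min\Big\{\sum_{l=n}^{j-1}s_l,\ \frac1{2\ell_n}\Big\}.$$
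By (2.13) and (2.5),
$$E\gtrsim\frac{\min\{\Delta(n,j),1/2\}}{\ell_n}\gtrsim\frac{|\operatorname{fr}(n\vartheta)-\operatorname{fr}(j\vartheta)|}{\ell_n}\gtrsim\|w_n-w_j\|.$$

Thus $R$ is Lipschitzian. Extend it to $H$ by Lemma 1.2 and compose with $P_D$. Then project the value at each $u$ onto the ball of radius $\|u\|$ about 0. This last operation increases the Lipschitz constant by at most 1, and it keeps the values in $D$ because $D$ is convex and contains 0. The prescribed values are unchanged. We obtain a Lipschitzian retraction $R:H\to D$ with $\|Ru\|\le\|u\|$.

*Step 6. The mapping $S$.* Put $S=UR$ on $C$. Then $\|Su\|\le\|u\|$ and $S^n=U^nR$ for $n\geq1$. In particular $\operatorname{Lip}(S^n)\lesssim\ell_n$.

Suppose that $\|Su_l-u_l\|\to0$. The points $Su_l=v'_l+w'_l\in D$ satisfy $\|U(Su_l)-Su_l\|\to0$. Since $Q$ is compact and $G$ fixes only 0, we have $w'_l\to0$. Since $\vartheta\notin\mathbb Z$, also $v'_l\to0$. Hence $u_l\to0$.

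Therefore $S$ is semi-compact and $F(S)=\Omega=\{0\}$. As $S$ does not increase norms, it is asymptotically quasi-nonexpansive with the constants $k_n$ of Step 2.

Finally, run (1.1) from $x_0$. Since $Ax_0=0$, we get $x_1=y_1=x_0$ and $z_1=Sx_0=2\xi_2$. The next iterate is the midpoint $-2e+\xi_2=x_2$. By (2.12) and (2.8), all later iterates are the prescribed points $x_n$, whose norms are at least 1.9. □

*Remark 2.3.* The examples are infinite-dimensional and fail at a specified starting point. In them $S$ is even quasi-nonexpansive, and the constants $k_n$ act only through $\theta_n$. We do not claim that Theorems 2.1 and 2.2 decide admissibility for every step-size sequence.

## 3. Applications

We now apply the two theorems to particular step-size rules. We repeatedly use the following fact: if $\sum s_n^2<\infty$, $\omega_n>0$ and $\sum_{n\in N}\omega_n^{-1}=\infty$, then $\liminf_{n\in N}\omega_ns_n^2=0$.

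A sequence is *uniformly recurrent* if each of its finite initial blocks reappears at a set of positions with bounded gaps. Periodic sequences have this property. Consider the condition
$$\sum_{n:\ \kappa_n\ell_n^4<\epsilon}\ell_n^{-4}=\infty\qquad\text{for every }\epsilon>0.\tag{3.1}$$
For $\kappa_n\equiv0$ it reads $\sum\ell_n^{-4}=\infty$. In the power scale it holds for $\gamma<\rho$ and fails for $\gamma>\rho$.

**Theorem 3.1.** *Let $\{\ell_n\}$ be a growth sequence, let $0\le\kappa_n\to0$, and let $\{\lambda_n\}\subset[a,b]$.*

1. *If (3.1) holds, then $\{\lambda_n\}$ is admissible. If $\sum\ell_n^{-2}<\infty$, then it is not.*
2. *Suppose that $\{\lambda_n\}$ takes finitely many values. If $g\ge2$, it is admissible if and only if (3.1) holds. If $g=1$ and the sequence is uniformly recurrent, it is admissible if and only if $\sum\ell_n^{-2}=\infty$.*
3. *If $\{\lambda_n\}$ takes two values, it is admissible if and only if (3.1) holds or*
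$$\sum_{n:\ \lambda_{n+1}=\lambda_n}\ell_n^{-2}=\infty.\tag{3.2}$$
4. *If $\lambda_n=a+(b-a)\operatorname{fr}(n\vartheta)$ with $\vartheta$ irrational, the sequence is admissible if and only if (3.1) holds.*

*Proof.* We begin with sufficiency, and take $s_n,h_n$ from Theorem 2.1.

Under (3.1), for each $\epsilon\in(0,1)$ there are arbitrarily large $n$ with $\kappa_n\ell_n^4<\epsilon$ and $s_n^2\ell_n^4<\epsilon$. For these $n$, (2.1) gives $\Delta(n,n+1)=O(\epsilon^{1/4})$, with a constant independent of $\epsilon$. So (2.2) holds with $J=\{(0,1)\}$.

Under (3.2) the same $J$ works, because $\Delta(n,n+1)=\ell_ns_n$ whenever $\lambda_{n+1}=\lambda_n$.

Now let $g=1$, let the sequence be uniformly recurrent, and let $\sum\ell_n^{-2}=\infty$. Choose a finite set $J$ of pairs $i<j$ with $\lambda_i=\lambda_j$ whose differences have greatest common divisor 1. Let $m$ be the largest index in $J$, and let $N$ be the set of positions at which the block $\lambda_0,\dots,\lambda_m$ reappears. Since $N$ has bounded gaps and $\{\ell_n\}$ is monotone, $\sum_{n\in N}\ell_n^{-2}=\infty$. For $n\in N$, the sum in (2.2) is $O(\ell_n(s_n+\dots+s_{n+m}))$. The sequence $s_n+\dots+s_{n+m}$ is square summable, so (2.2) follows.

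For necessity we use Theorem 2.2 with $h_n=1/\ell_n$. If $\sum\ell_n^{-2}<\infty$, take $s_n=1/\ell_n$. Then $\Delta(n,j)\ge1$, and (2.5) holds with $\vartheta=1/2$.

Suppose that the series in (3.1) converges for some $\epsilon$. Put $s_n=\ell_n^{-2}$ when $\kappa_n\ell_n^4<\epsilon$, and $s_n=0$ otherwise. Then (2.4) holds and $\Delta(n,j)\ge|\lambda_n-\lambda_j|$. This gives (2.5) in part 4. It also gives (2.5) with $\vartheta=1/g$ in part 2 when $g\ge2$, since indices that are incongruent modulo $g$ carry different step sizes.

In part 3, suppose that (3.2) fails as well. Add $1/\ell_n$ to $s_n$ whenever $\lambda_{n+1}=\lambda_n$; this preserves (2.4). Let $j-n$ be odd and $\ell_j\le2\ell_n$. Either $\lambda_n\ne\lambda_j$, or $\lambda_{l+1}=\lambda_l$ for some $l\in[n,j)$. In the latter case $\Delta(n,j)\ge1/2$. Thus (2.5) holds with $\vartheta=1/2$. □

For example, let $u,v,w$ be distinct step sizes. The period $(u,v,u,w)$ has critical exponent $\rho$. The period $(u,v,u,v,w)$ has critical exponent $1/2$, although no two consecutive step sizes agree. If $u$ and $v$ alternate except for a repetition at each index $\lfloor l^r\rfloor$, where $r>1$ and $l=1,2,\dots$, the critical exponent is $\max\{\rho,1/(2r)\}$.

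In the remaining results on the power scale we use one further observation. For $\rho'>\rho$, the sequence $h_n=n^{-\rho'}$ satisfies
$$h_n^2=O(s_n^0+\sqrt{\kappa_n}),\qquad\sum(s_n^0)^2<\infty,\tag{3.3}$$
where $s_n^0=0$ if $\tau\le1$, and $s_n^0=h_n^2$ if $\tau>1$.

We turn to convergent step sizes, which are the ones assumed in [6].

**Theorem 3.2.** *Let $\lambda_n=\lambda+(-1)^nd\,n^{-\beta}\in[a,b]$ for $n\ge1$, where $d,\beta>0$. The critical exponent is $\min\{1/2,\beta+\rho\}$.*

*Proof.* In Theorem 2.1, $s_n\le n^{-1/2}$ for infinitely many $n$. For these $n$ we have $h_n=O(n^{-\rho})$, so
$$\Delta(n,n+1)=O(n^{\gamma-1/2}+n^{\gamma-\beta-\rho}).$$
This proves admissibility below the stated exponent.

For $\gamma>1/2$, use Theorem 3.1(1). For $\gamma>\beta+\rho$, take $h_n=n^{\beta-\gamma}$ and $s_n=s_n^0$ from (3.3). If $j-n$ is odd, then $|\lambda_n-\lambda_j|\ge dn^{-\beta}$, so $\Delta(n,j)\ge d$. Theorem 2.2 applies with $\vartheta=1/2$. □

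**Corollary 3.3.** *Let $\{M_n\}$ be any nondecreasing unbounded sequence with $M_1\ge1$. The convergence theorem of [6] becomes false if its uniform Lipschitz hypothesis is replaced by $\operatorname{Lip}(S^n)=O(M_n)$ and all its other hypotheses are kept.*

*Proof.* The numbers $\ell_n=\min_{1\le j\le n}M_j(n/j)^{1/2}$ form an unbounded growth sequence with $\ell_n\le M_n$. For $n\geq1$ take
$$\lambda_n=\frac{a+b}2+(-1)^n\frac{b-a}2\,\ell_n^{-1/2},\qquad\kappa_n=\ell_n^{-2},\qquad h_n=\ell_n^{-1/2},\qquad s_n=0.$$
Then $\{\lambda_n\}$ converges, (2.4) holds, and $\Delta(n,j)\ge(b-a)/2$ for odd $j-n$. Apply Theorem 2.2 with $\vartheta=1/2$. □

Our last result concerns random step sizes. Admissibility is a property of the realized sequence, so the mappings are allowed to depend on the realization.

**Theorem 3.4.** *Fix $\tau\in(0,\infty]$, and let the $\lambda_n$ be independent and uniformly distributed on $[a,b]$. Almost surely, the critical exponent is $(1+\rho)/3$. In particular it is $5/12$ when $\kappa_n\equiv0$.*

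*Proof.* Admissibility is monotone in $\gamma$, so it suffices to treat each rational $\gamma$ separately.

First let $3\gamma>1+\rho$. Choose $\rho'\in(\rho,\gamma)$ with $3\gamma>1+\rho'$, and put $h_n=n^{-\rho'}$. Call $(n,j)$ a *collision* if
$$n<j\le2^{1/\gamma}n\qquad\text{and}\qquad|\lambda_n-\lambda_j|\le n^{\rho'-\gamma}.$$
Each pair is a collision with probability $O(n^{\rho'-\gamma})$.

Let $s'_l$ be the largest of the numbers $n^{-\gamma}/(j-n)$ over collisions with $n\le l<j$, and let $s_l'=0$ if there are none. Then
$$\mathbb E\sum_l(s'_l)^2\le\mathbb E\sum_{\text{collisions}}\frac{n^{-2\gamma}}{j-n}=O\Big(\sum_nn^{\rho'-3\gamma}\log(n+1)\Big)<\infty.$$
By (3.3), the sequence $s_n=s_n^0+s'_n$ satisfies (2.4) almost surely.

Let $n<j$ and $\ell_j\le2\ell_n$. If $(n,j)$ is a collision, then $\ell_n\sum_{l=n}^{j-1}s_l\ge1$. If it is not, then $\ell_nh_n|\lambda_n-\lambda_j|\ge1$. In both cases $\Delta(n,j)\ge1$, and Theorem 2.2 applies.

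Now let $3\gamma<1+\rho$. Then $\gamma<1/2$, and we can choose $\beta$ with
$$\max\{0,\gamma-\rho\}<\beta<\min\{1-2\gamma,\ \tfrac12-\rho\}.$$
For each large power $M$ of 2, put $t=\lceil M^{1/2-\rho}\rceil$. Fix $\lfloor M/t\rfloor$ disjoint blocks of $t$ consecutive integers in $[M,2M)$. Call an index $n$ in such a block *close* if $|\lambda_{n+1}-\lambda_n|\le M^{-\beta}$.

These events have probability at least a constant times $M^{-\beta}$, and they are independent for even $n$. By Chernoff's inequality there is $c>0$ such that a given block contains fewer than $ctM^{-\beta}$ close indices with probability at most $\exp(-cM^{1/2-\rho-\beta})$. By the Borel–Cantelli lemma, almost surely every block contains at least $ctM^{-\beta}$ close indices once $M$ is large.

Fix such a realization and any data of type $(\ell,\kappa)$, and take $s_n,h_n$ from Theorem 2.1. For large $M$ we have $\sum_{n\ge M}s_n^2\le1$, so some block $B$ satisfies $\sum_Bs_n^2\le2t/M$.

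At one index of $B$ we have $s_n^2\le2/M$, and there $h_n=O(M^{-\rho})$ by (2.1). Moreover,
$$\sum_B|h_{n+1}-h_n|\le2\sum_Bs_n\le2t\sqrt{2/M}=O(M^{-\rho}).$$
Thus $h_n=O(M^{-\rho})$ throughout $B$. Among the close indices of $B$ there is one with $s_n^2=O(M^{\beta-1})$. At that index,
$$\Delta(n,n+1)=O\big(M^{\gamma-(1-\beta)/2}+M^{\gamma-\rho-\beta}\big),$$
which tends to zero by the choice of $\beta$. Theorem 2.1 completes the proof. □

Theorems 3.2 and 3.4 make no assertion at the critical exponent itself.
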